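\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of the $\frac52-\Theta(\frac{1}{\sqrt{k}})$ Approximation Ratio for the Unit-Demand Capacitated Arc Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Capacitated Arc Routing Problem (CARP) asks for the cheapest way to serve given edges of an undirected graph with vehicles of capacity $k$. For unit demands, Zhao and Xiao showed in 2025 that partitioning a Christofides-type tour achieves an explicit ratio of the form $\frac52-\Theta(\frac1{\sqrt k})$. We give a short proof of exactly that ratio for every $k$. Their analysis solves a max--min problem over a sequence of parameters, whereas ours adds up linear inequalities with weights read off from the sum $3+7+11+\cdots$. Unlike their later $2$-approximation, which relies on weighted matroid parity, the argument needs only a minimum spanning tree, a minimum-cost matching, and the triangle inequality.
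\end{abstract}

\section{Introduction}
In the \textsc{Capacitated Arc Routing Problem} (CARP) of \citet{GW81}, the input is a connected undirected graph with nonnegative edge costs, a depot $v_0$, and an integer capacity $k\geq1$. Some edges, called \emph{customers}, carry a demand. A solution is a collection of closed walks through the depot. Each customer is served by one walk that traverses it, no walk serves more than $k$ units of demand, and the total cost is to be minimized. This paper concerns the \emph{unit-demand} case, in which a walk may serve at most $k$ customers.

Dropping the capacity gives the \textsc{Rural Postman Problem} (RPP), and shrinking every customer to a point gives the \textsc{Capacitated Vehicle Routing Problem} (CVRP). All three problems are NP-hard. An algorithm has \emph{approximation ratio} $\rho$ if it runs in polynomial time and its solution always costs at most $\rho$ times the optimum.

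\subsection{Related work}
For unit-demand CVRP, the classical method is to cut a traveling salesman tour into pieces of at most $k$ customers \citep{HR85,AG90}. Applied to the tour of \citet{Chr76}, it has ratio $\frac52-\frac{3}{2k}$. \citet{BTV23} lowered the constant $\frac52$ slightly by constructing a different tour. \citet{ZXa} obtained $\frac52-\Theta(\frac1{\sqrt k})$ by showing that the two standard lower bounds, from spanning trees and from distances to the depot, cannot both be tight.

For unit-demand CARP, \citet{Jan93} obtained $\frac52-\frac3{2k}$ by cutting a $\frac32$-approximate RPP tour \citep{Fre79,EGL95}. The main theorem of \citet{ZXb} improves this to
\begin{equation}\label{eq:rho}
\rho_k=\frac52-\frac{2l^2+10l+k-4}{2k(4l-1)},\qquad\text{where}\quad l=\left\lceil\frac{\sqrt{8k-7}-1}{4}\right\rceil .
\end{equation}
Their proof attaches a sequence of parameters to each optimal tour, with separate calculations for odd and even numbers of customers. It reduces the resulting max--min problem to two variables and solves it by cases.

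More recently, \citet[Section~6.4]{ZX26} gave a $2$-approximation for unit-demand CARP, which is at least as good as $\rho_k$ when $k\geq4$. They build their tour through a reduction to weighted graphic matroid parity, which they solve with the algorithm of \citet{IK22}. For arbitrary demands, \citet{Wan26} obtained the ratio $\frac52$.

\subsection{Our results}
We give a short, self-contained proof of the ratio $\rho_k$ for unit-demand CARP, for every $k\geq1$ (Theorem~\ref{thm:main}). The contribution is the proof: the algorithm is the classical one, and we do not improve on the ratio $2$. Table~\ref{tab} compares the three arguments.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lcll}
\hline
 & Ratio & Tour computed by & Main step of the analysis\\
\hline
\citet{ZXb} & $\rho_k$ & spanning tree, matching & max--min over a sequence\\
\citet{ZX26} & $2$ & weighted matroid parity & encoding tours as parity bases\\
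This paper & $\rho_k$ & spanning tree, matching & one weighted sum\\
\hline
\end{tabular}
\caption{Three analyses of tour partitioning for unit-demand CARP.}
\label{tab}
\end{table}

The idea is as follows. The $k$ ways of cutting an RPP tour $H$ together cost as much as $k-1$ copies of $H$ plus a separate trip for each customer. In every optimal tour, pair the $i$-th customer with the $i$-th from the end. We bound the trips of these pairs jointly with $4i-1$ copies of $H$. For this number of copies all auxiliary quantities cancel, and we save half the optimum over Jansen's estimate. The total saving is therefore determined by how many terms of $3+7+11+\cdots$ fit into $k-1$, and this count gives \eqref{eq:rho}.

The two bounds on $H$ in Lemma~\ref{lem:tour}, and the idea of reading an optimal tour from both ends, are due to \citet{ZXa,ZXb}. We add two things. The first is Lemma~\ref{lem:pair}, which replaces the parameter sequence in Lemma~6 of \citet{ZXb} by two numbers that are additive over tours. The second is the grouping just described, which removes the optimization. All three lemmas that we use are proved below.

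\section{Preliminary}
We first pass to a metric instance, following \citet{vB14}. A vehicle may be assumed to use shortest paths whenever it is not serving a customer. Replacing the cost of each customer by the distance between its ends then lowers the cost of every solution by the same nonnegative amount. Hence a ratio $\rho\geq1$ for the new costs also holds for the old ones. Giving each customer its own copies of its two ends leads to the following form of the problem.

\begin{definition}[Unit-demand CARP]
Let $G$ be a complete graph on $V\cup\{v_0\}$ with symmetric nonnegative costs $c$ that obey the triangle inequality. The customers form a perfect matching $E^*$ of $V$, where $n=|V|\geq2$. A \emph{tour} is a cycle $(v_0,v_1,\dots,v_{2t},v_0)$ in which $e_j=(v_{2j-1},v_{2j})$ is a customer for $j=1,\dots,t$. A \emph{solution} is a set of tours, each with at most $k$ customers, such that every customer lies on exactly one of them. The task is to find a solution of minimum cost.
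\end{definition}

The $t+1$ edges of a tour that are not customers are its \emph{links}. Different tours of a solution meet only at $v_0$. An \emph{RPP tour} is a tour containing all customers. Unions and costs of edge sets count multiplicities.

The cost of a separate trip for a customer $e=(u,v)$, and the total of these costs, are denoted by
\[
\Delta(e)=c(v_0,u)+c(u,v)+c(v,v_0),\qquad \Delta=\sum_{e\in E^*}\Delta(e).
\]

We use three textbook facts \citep{Sch03}. Minimum spanning trees and minimum-cost perfect matchings can be found in $O(n^3)$ time. A connected multigraph with even degrees has an Euler tour. In any multigraph, the odd-degree vertices can be paired up by edge-disjoint paths.

\section{The Algorithms}
\subsection{The tour partition algorithm}
The following lemma turns any RPP tour into a solution.

\begin{lemma}[\citealp{Jan93}]\label{lem:cut}
From an RPP tour $H$, one can compute in $O(n^2)$ time a solution $\T$ with $k\,c(\T)\leq\Delta+(k-1)\,c(H)$.
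\end{lemma}
\begin{proof}
Let $H=(v_0,v_1,\dots,v_n,v_0)$. For $1\leq j<n/2$, \emph{cutting at $j$} means replacing the link $(v_{2j},v_{2j+1})$ by the path $(v_{2j},v_0,v_{2j+1})$. Making all these cuts raises the cost from $c(H)$ to $\Delta$. For each $s\in\{0,\dots,k-1\}$, making only the cuts with $j\equiv s\pmod k$ gives a solution. Every cut occurs in exactly one of these $k$ solutions, so the cheapest costs at most $c(H)+(\Delta-c(H))/k$. Any $s\geq n/2$ gives the same solution as $s=0$, so at most $n/2$ values need to be tried.
\end{proof}

\subsection{The complete algorithm}
Algorithm~\ref{alg} applies Lemma~\ref{lem:cut} to the Christofides-type RPP tour \citep{Fre79,EGL95}. It takes $O(n^3)$ time; step~\ref{step:tree} is a minimum spanning tree computation with the customers contracted.

\begin{algorithm}[ht]
\caption{Tour partitioning for unit-demand CARP}
\label{alg}
\begin{algorithmic}[1]
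\State\label{step:tree} Find a cheapest edge set $F$ such that $E^*\cup F$ is a spanning tree of $G$.
\State Find a cheapest perfect matching $M$ on the set $U$ of odd-degree vertices of this tree.
\State Follow an Euler tour of $E^*\cup F\cup M$ from $v_0$, and shortcut it to the RPP tour $H$ that traverses the customers in the same order and directions.
\State \Return the solution $\T$ obtained from $H$ by Lemma~\ref{lem:cut}.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
Fix an optimal solution $\T^*$, of cost $\OPT$. For $T\in\T^*$, let $D_T$ be the total cost of the links of $T$, and let $\mu_T$ be the cost of its most expensive link. Put
\[
D=\sum_{T\in\T^*}D_T=\OPT-c(E^*),\qquad \mu=\sum_{T\in\T^*}\mu_T .
\]
We bound $c(H)$ and $\Delta$ in terms of these two numbers, and then add the bounds so that both numbers disappear.

\begin{lemma}\label{lem:tour}
The tour $H$ satisfies $c(H)\leq\frac32\OPT-\mu$ and $c(H)\leq\OPT+2D-2\mu$.
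\end{lemma}
\begin{proof}
Removing a most expensive link from every optimal tour leaves a spanning tree that contains $E^*$. Thus $c(F)\leq D-\mu$, and
\[
c(H)\leq c(E^*)+c(F)+c(M)\leq\OPT-\mu+c(M).
\]
It remains to bound $c(M)$ in two ways.

Concatenate the optimal tours and shortcut them to a closed walk that visits only $U$, each vertex once. Its edges, taken alternately, form two perfect matchings on $U$. Hence $c(M)\leq\frac12\OPT$.

All degrees in $\T^*$ are even, so its links have the same odd-degree vertices as $E^*$. The links together with $F$ therefore have odd-degree set $U$, and so contain edge-disjoint paths pairing up $U$. Hence $c(M)\leq D+c(F)\leq 2D-\mu$.
\end{proof}

\begin{lemma}\label{lem:pair}
For every integer $l\geq0$ and all weights $w_1,\dots,w_l\in[0,1]$,
\[
\Delta\leq k\,\OPT-2\sum_{i=1}^{l}w_i\,(D-2i\mu).
\]
\end{lemma}

The proof is given in Section~\ref{sec:pair}. We first deduce the theorem.

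\begin{theorem}[\citealp{ZXb}]\label{thm:main}
For every $k\geq1$, Algorithm~\ref{alg} approximates unit-demand CARP in polynomial time within the ratio $\frac52-\frac{2l^2+10l+k-4}{2k(4l-1)}$, where $l=\lceil\frac{\sqrt{8k-7}-1}{4}\rceil$.
\end{theorem}
\begin{proof}
For $i\geq1$, add $4i-2$ times the first bound of Lemma~\ref{lem:tour} to the second:
\begin{equation}\label{eq:group}
(4i-1)\,c(H)\leq\frac{3(4i-1)-1}{2}\,\OPT+2\,(D-2i\mu).
\end{equation}
The number $l$ is the least nonnegative integer for which $\sum_{i=1}^l(4i-1)=2l^2+l$ is at least $k-1$. So there are weights $w_1,\dots,w_l\in[0,1]$, all equal to $1$ except possibly the last, with $\sum_{i=1}^l w_i(4i-1)=k-1$. Their sum is
\[
x=l-\frac{2l^2+l-(k-1)}{4l-1}=\frac{2l^2-2l+k-1}{4l-1}.
\]
(For $k=1$ there are no weights, and $l=x=0$.) Multiply \eqref{eq:group} by $w_i$, sum over $i$, and add Lemma~\ref{lem:pair}. The terms $D-2i\mu$ cancel, leaving
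\[
\Delta+(k-1)\,c(H)\leq\Bigl(k+\frac{3(k-1)-x}{2}\Bigr)\OPT .
\]
By Lemma~\ref{lem:cut}, the ratio is at most
\[
\frac52-\frac{3+x}{2k}=\frac52-\frac{2l^2+10l+k-4}{2k(4l-1)}.\qedhere
\]
\end{proof}

Since $l-1\leq x\leq l$, this ratio is $\frac52-\Theta(\frac1{\sqrt k})$.

\begin{remark}
In unit-demand CVRP the customers have cost zero, so $D=\OPT$. The first bound of Lemma~\ref{lem:tour} alone then gives $4i\,c(H)\leq(6i-2)\OPT+2(D-2i\mu)$. For $k\geq2$, the same summation with $4+8+12+\cdots$ in place of $3+7+11+\cdots$ yields the ratio $\frac{5k-3}{2k}-\frac{2l^2-2l+k-1}{2kl}$, now with $l=\lceil\frac{\sqrt{2k-1}-1}{2}\rceil$. This recovers the $\frac52-\Theta(\frac1{\sqrt k})$ bound of \citet{ZXa}.
\end{remark}

\section{Proof of Lemma~\ref{lem:pair}}\label{sec:pair}
\begin{proof}
Let $T\in\T^*$ traverse the customers $e_1,\dots,e_t$ in this order, where $t\leq k$. For $1\leq i\leq t/2$, split $T$ into three paths: $A_i$ runs from $v_0$ up to and including $e_i$; $B_i$ starts with $e_{t+1-i}$ and runs back to $v_0$; and $P_i$ lies between them. By the triangle inequality,
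\[
\Delta(e_i)+\Delta(e_{t+1-i})\leq 2c(A_i)+2c(B_i)=2c(T)-2c(P_i).
\]
If $t$ is odd, the unpaired middle customer $e$ has $\Delta(e)\leq c(T)$. Summing gives
\[
\sum_{j=1}^t\Delta(e_j)\leq k\,c(T)-2\sum_{1\leq i\leq t/2}c(P_i).
\]
The paths $A_i$ and $B_i$ contain $i$ links each, so $D_T-2i\mu_T\leq c(P_i)$. Thus $w_i(D_T-2i\mu_T)$ is at most $c(P_i)$ when $i\leq t/2$. It is at most $0$ when $i>t/2$, because $T$ then has only $t+1\leq2i$ links. Therefore
\[
\sum_{j=1}^t\Delta(e_j)\leq k\,c(T)-2\sum_{i=1}^{l}w_i\,(D_T-2i\mu_T),
\]
and the lemma follows by summing over $T\in\T^*$.
\end{proof}

\section{A Note on the Original Analysis}
The weights above are the same for all tours, and this also avoids a gap in the original argument. Inequality~(4) of \citet{ZXb} bounds the smaller of the two estimates for the RPP tour by the sum, over $T\in\T^*$, of the smaller estimate for $T$. A minimum of sums can, however, exceed the sum of the minima.

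For example, take $k=2$ and the real line with the depot at $0$. Let two customers join $0$ to $1$, and place a third, of length zero, at $-1$. The solution with one tour on each side is optimal. The two estimates are $3$ and $2$ for the right tour, and $2$ and $4$ for the left tour. For the whole instance they are $5$ and $6$, while the minima add up to $4$. As the proof above shows, the theorem itself is unaffected.

\section{Conclusion}
The ratio $\rho_k$ for unit-demand CARP follows from pairing the customers of each optimal tour from its two ends and grouping the $i$-th pairs with $4i-1$ copies of the RPP tour. We have not determined whether $\rho_k$ is the exact worst-case ratio of Algorithm~\ref{alg}. Another natural question is whether the ratio $2$ of \citet{ZX26} can be reached with spanning trees and matchings alone.

\end{document}
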